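# A Sharp Limit on the Global Optimality of Polynomial Critics for the Saturated Double Integrator

Claude

*Autonomous unpublished manuscript*

## Abstract

Critic-only reinforcement learning for input-constrained systems passes the gradient of an approximate value function through a hyperbolic tangent, and its guarantees hold on compact sets. This paper determines how much optimality such a policy can keep on the whole state space, for the saturated double integrator with a quadratic state cost, constant critic weights and exact state estimates. For every polynomial or rational critic, of any degree, the upper limit at large initial states of the ratio of closed-loop cost to optimal cost is at least an explicit constant $\kappa^*\approx 40.885$. A globally stabilizing polynomial critic of degree ten attains this constant, while polynomial critics of degree at most five have unbounded ratio. For each factor strictly between $1$ and $\kappa^*$, the least degree that achieves it for all initial states between a fixed large radius and $r$ is of order $\sqrt{\ln r}$.

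## I. Introduction

Model-based reinforcement learning obtains a feedback policy from a critic, which is a finite combination of basis functions that approximates the optimal value function. Ogri, Mahmud, Bell and Kamalapurkar [1] combine a critic with an observer and a tanh-saturated greedy policy. They prove local uniform ultimate boundedness, justify the approximation by the Stone–Weierstrass theorem on a compact set, and use a quadratic basis in simulation. They also note that their observer becomes global when the Jacobian bounds are global. This paper asks whether a richer polynomial basis can then make the policy globally near-optimal.

Positive results are available in other settings. Critics yield near-optimal policies on compact sets [2], [3], and polynomial critics can yield global stability when the input is unconstrained [4]. Planar saturated systems admit quasi-optimal global stabilizers built from non-polynomial switching functions [5].

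The closest negative result is that of Fuller [6] and of Sussmann and Yang [7]. Saturated linear feedback, which is the policy of a quadratic critic, cannot globally stabilize a chain of three or more integrators. Polynomial Lyapunov functions can also fail to exist [8], [9]. These results do not bound the performance of critics of arbitrary degree. Neither does a bound on the approximation error, because a saturated policy depends mostly on the sign of one derivative of the critic.

This paper makes two contributions, both for the double integrator with constant weights and exact state estimates.

1. A lower bound on the closed-loop cost is proved that is independent of the degree and of the learning rule. The asymptotic cost ratio of a polynomial or rational critic is at least $\kappa^*>40.85$ (Theorem 1). A polynomial critic of degree ten attains $\kappa^*$ (Theorem 2), and six is the least polynomial degree with a finite ratio (Theorem 3).
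2. The degree needed to beat $\kappa^*$ by a fixed margin, from a fixed large radius out to radius $r$, is shown to be of order $\sqrt{\ln r}$ (Theorems 1 and 4).

The obstruction is parity. Under the natural scaling of the plant, the dominant part of a polynomial is either odd or even in the velocity. An odd part makes the closed loop escape or creep. An even part makes it reversible in the region where braking is needed, which forces an overshoot in one direction of travel. The proofs use the solution of Fuller's problem [10], [11], time-reversal symmetry [12], the Remez inequality [13], and the dominant-term idea of Wiman–Valiron theory [14].

Section II states the problem, Section III describes the large-state limit, and Section IV proves the lower bound. Section V constructs the critics and Section VI analyzes them. Section VII evaluates the constant, and Section VIII concludes.

## II. Problem Formulation

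Consider the system
$$\dot x_1=x_2,\qquad \dot x_2=u,\qquad y=x_1,\qquad |u|\le 1,\tag{1}$$
with the cost used in [1],
$$\int_0^\infty \big(x^{\mathrm T}Qx+U(u)\big)\,dt,\qquad U(u)=2R\int_0^u\tanh^{-1}v\,dv .\tag{2}$$
Here $Q$ is positive definite with $Q_{11}=1$, and $R>0$. Other saturation levels and other values of $Q_{11}$ reduce to this case by scaling. Note that $0\le U\le 2R\ln 2$. A solution of (1) with a measurable input is called *admissible*, and $V^*(x)$ is the infimum of (2) over admissible trajectories from $x$.

**Assumption 1.** The critic $\hat V$ is a quotient of two real polynomials with constant coefficients, and its denominator has no real zeros. Its degree $d\ge1$ is the larger of the two total degrees.

The greedy policy of [1] is
$$u=-\tanh p(x),\qquad p=\frac1{2R}\frac{\partial\hat V}{\partial x_2}.\tag{3}$$
Let $J_p(x)\in[0,\infty]$ be its cost from $x$. Every polynomial $p$ comes from a polynomial critic of degree $\deg p+1$.

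**Remark 1.** System (1) satisfies the Jacobian bounds of [1] globally, and the observer of [1] reduces to a Luenberger observer. If that observer starts at the true state, its error remains zero. Thus $J_p$ is the cost of the output feedback controller of [1] with exact initialization and frozen weights.

The objective is to find the smallest possible value of the asymptotic ratio
$$\rho(\hat V)=\limsup_{\|x\|\to\infty}\frac{J_p(x)}{V^*(x)} .$$

## III. Large-State Limit

### A. Fuller's problem

Let $F(z)$ be the infimum of $\int_0^\infty z_1^2\,d\tau$ over admissible trajectories from $z$. Define
$$G_a(z)=z_1^2z_2+\tfrac23z_1z_2^3+\tfrac2{15}z_2^5+a\big(z_1+\tfrac12z_2^2\big)^{5/2},$$
$$\gamma=\sqrt{\frac{\sqrt{33}-1}{24}}=0.44462\ldots,\qquad k=\frac{2(\gamma^2+2\gamma+2/3)}{5(\gamma+1/2)^{3/2}}=0.76401\ldots$$
The following facts are classical [10], [11]. The function $F$ is continuously differentiable, positive definite and even, and it equals $G_k$ where $z_1+\gamma z_2|z_2|\ge0$. The feedback $u_F=-\operatorname{sgn}(z_1+\gamma z_2|z_2|)$ is optimal and reaches the origin in locally bounded time. Moreover,
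$$z_1^2+z_2\,\partial_1F+u_F\,\partial_2F=0,\tag{4}$$
and $\partial_2F=0$ on the switching curve.

Put $\delta_\ell z=(\ell^2z_1,\ell z_2)$, so that $F(\delta_\ell z)=\ell^5F(z)$. Given admissible trajectories $x^j$ and scales $\ell_j\to\infty$, the curves $z^j(\tau)=\delta_{\ell_j}^{-1}x^j(\ell_j\tau)$ are admissible. If their initial points converge, a subsequence converges locally uniformly to an admissible trajectory $z$. Such a $z$ is called a *limit trajectory*, and its *cost* means $\int z_1^2\,d\tau$.

On bounded $\tau$-intervals, the cost (2) divided by $\ell_j^5$ converges to the cost of $z$. Hence, along the subsequence,
$$\int_0^\infty z_1^2\,d\tau\le\liminf_j\ \ell_j^{-5}\operatorname{cost}(x^j).\tag{5}$$
A limit trajectory of finite cost tends to the origin, since its remaining cost bounds $F(z(\tau))$.

**Lemma 1.** $V^*(x)/F(x)\to1$ as $\|x\|\to\infty$.

*Proof.* Write $x=\delta_\ell z$ with $F(z)=1$. The dilated Fuller trajectory has cost $\ell^5+O(\ell^4)$ in (2), uniformly in $z$. The reverse inequality follows by applying (5) to nearly optimal trajectories. ∎

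### B. The extremal maneuver

Let $s=z_1/z_2^2$ and $\mathcal K=\{|z_1|<z_2^2/2\}$. In $\mathcal K$,
$$\dot s=\frac{1-2su}{z_2},\qquad \frac{d\ln|z_2|}{ds}=\frac{u}{1-2su},\qquad 1-2su\ge 1-2|s|>0.\tag{6}$$
Consequently, an admissible trajectory in the upper half of $\mathcal K$ reaches every larger value of $s$ below $1/2$, whatever the input. In the lower half it reaches every smaller value above $-1/2$.

If an arc traverses an interval of positions $\xi$ with speed at most $\phi(\xi)$ in the direction of travel, its cost is at least $\int\xi^2/\phi(\xi)\,d\xi$. The integrals needed below are
$$\int_0^b\frac{\xi^2d\xi}{\sqrt{2(b-\xi)}}=\frac{8\sqrt2}{15}b^{5/2},\quad \int_0^b\frac{\xi^2d\xi}{\sqrt{2\min(\xi,b-\xi)}}=\frac{23}{30}b^{5/2},\quad \int_0^{v^2/2}\frac{\xi^2d\xi}{\sqrt{2\xi}}=\frac{v^5}{20}.\tag{7}$$

Let $\Gamma=\{z_1=-z_2|z_2|/2\}$ be the minimum-time switching curve. For $0\le\theta\le1/2$, start at $(-\theta,1)$ and apply $u=-\operatorname{sgn}z_1$. The state overshoots to $(b,0)$, where $b=\theta+1/2$, and then meets $\Gamma$. From there, follow $\Gamma$ to the origin. This maneuver costs
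$$\begin{aligned}\Psi(\theta)&=\int_0^\theta\frac{\xi^2d\xi}{\sqrt{2(b-\xi)}}+\Big(\frac{8\sqrt2}{15}+\frac{23}{30}\Big)b^{5/2}\\&=\frac{23+32\sqrt2}{30}\Big(\theta+\frac12\Big)^{5/2}-\theta^2-\frac23\theta-\frac2{15}.\end{aligned}\tag{8}$$
Define
$$\kappa^*=\max_{0\le\theta\le1/2}\frac{\Psi(\theta)}{F(-\theta,1)}.\tag{9}$$

Taking $\theta=2/5$ gives $\kappa^*>40.85$. A crude upper bound is also needed. For $\theta\le\gamma$, the formula for $G_k$ gives $F(-\theta,1)\ge(\theta-1/3)^2+1/45$. For $\theta>\gamma$, the optimal trajectory reaches its switching curve with speed at least one, so $F(-\theta,1)\ge F(-\gamma,1)\ge1/45$. Since $\Psi\le\Psi(1/2)<1.56$, it follows that $\kappa^*<71$.

## IV. Parity Conditions and the Lower Bound

For switching functions $p_j$ and scales $\ell_j$, write $u_j(z)=-\tanh p_j(\delta_{\ell_j}z)$. From now on, limit trajectories are limits of rescaled closed-loop trajectories.

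**Lemma 2.** Let $s_j\to s>1/2$.

(a) If $u_j(s_jv^2,v)\to1$ locally uniformly in $v>0$, every limit trajectory from $(1/2,1)$ has infinite cost.

(b) If $u_j(s_jv^2,-v)\to1$ locally uniformly in $v>0$, every limit trajectory from $(1,0)$ has cost at least $\frac25\sqrt s$.

*Proof.* The derivative of $z_1-s_jz_2^2$ is $z_2(1-2s_ju)$. Fix a time horizon.

In (a), this function starts negative. Until it vanishes, $z_2$ stays positive and $z_1$ increases. A first zero within the horizon would therefore have $z_2$ in a fixed compact subset of $(0,\infty)$. For large $j$ the derivative there is negative, which is impossible. Hence the limit satisfies $z_1\ge1/2$ for all time.

In (b), the derivative is positive on the lower branch of $z_1=s_jz_2^2$. For every $\varepsilon>0$, the same argument shows that for large $j$ this branch is not reached within the horizon while $z_1\ge\varepsilon$. Hence the limit satisfies $-z_2\le\sqrt{z_1/s}$ until $z_1$ vanishes. Its cost is infinite or at least $\int_0^1\sqrt s\,\xi^{3/2}d\xi=\frac25\sqrt s$. ∎

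The next lemma finds a scale at which a critic of low degree has a definite parity. Set $S=10^5$.

**Lemma 3.** Let critics of degrees $d_j$ satisfy Assumption 1, and suppose that $\ln r_j/d_j^2\to\infty$. Along a subsequence, there are scales with $\ell_j/r_j^{1/4}\to\infty$ and $\ell_j/r_j^{1/2}\to0$, a sign $\varsigma$, measurable functions $\mu_j:[-S,S]\to[-1,1]$, and sets $X_j$ of measure tending to zero, such that
$$u_j(sv^2,v)-\mu_j(s)\to0,\qquad u_j(sv^2,-v)-\varsigma\mu_j(s)\to0.\tag{10}$$
The convergence is uniform for $s\in[-S,S]\setminus X_j$ and $v$ in compact subsets of $(0,\infty)$. If $\varsigma=-1$, then $|\mu_j|=1$.

*Proof.* The index $j$ is suppressed, and the case $p\equiv0$ is trivial. The numerator and denominator of $p$ have degree at most $D=2d$. For either of them, write
$$P(st^2,t)=\sum_{i=0}^{2D}t^iP_i(s),\qquad m_i=\max_{[-S,S]}|P_i|,\qquad \deg P_i\le D .$$
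The function $\max_i(\ln m_i+i\ln|t|)$ is convex and piecewise linear in $\ln|t|$, with at most $2D$ corners. Hence $[\frac14\ln r,\frac12\ln r]$ contains an interval $I$ of length
$$\Lambda=\frac{\ln r}{4(4D+1)}$$
with no interior corner for either polynomial. By hypothesis, $\Lambda/D\to\infty$.

Let $i_*$ be the maximizing index on $I$. When $\ln|t|$ lies in the middle half of $I$,
$$m_i|t|^i\le e^{-|i-i_*|\Lambda/4}\,m_{i_*}|t|^{i_*}.$$
The Remez inequality [13] states that $m_{i_*}\le(8S/|E|)^D\sup_E|P_{i_*}|$ for every $E\subset[-S,S]$ of positive measure. Therefore $|P_{i_*}|\ge e^{-\Lambda/20}m_{i_*}$ outside a set of measure at most $8Se^{-\Lambda/(20D)}$, which tends to zero.

Let $X$ be the union of the two exceptional sets. Uniformly for $s\notin X$ and $\ln|t|$ in the middle half of $I$,
$$p(st^2,t)=(1+o(1))\,t^\nu q(s),\qquad \big|\ln|q(s)|-\ln m\big|\le\Lambda/20,$$
for some integer $\nu$, function $q$ and constant $m>0$.

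If $\nu=0$, take $\ln\ell$ to be the midpoint of $I$, and set $\mu=-\tanh q$ and $\varsigma=1$.

If $\nu\ne0$, one of the two trisection points of $I$ satisfies $|\nu\ln\ell+\ln m|\ge|\nu|\Lambda/6$. At that scale, $|p|$ tends either to zero or to infinity, uniformly on the sets in the statement. In the first case take $\mu=0$ and $\varsigma=1$. In the second take $\mu=-\operatorname{sgn}q$ and $\varsigma=(-1)^\nu$.

Set $\mu=1$ on $X$, and pass to a subsequence on which the case and the sign are fixed. The conditions on $\ell$ hold because $\ln\ell$ is at least $\Lambda/3$ from both ends of $I$. ∎

**Theorem 1.** For every $\kappa\in(0,\kappa^*)$ there is a constant $c>0$ with the following property. If $r\ge2$ and a critic satisfying Assumption 1 has
$$J_p(x)\le\kappa V^*(x)\quad\text{whenever } r^{1/4}\le\|x\|\le r,$$
then its degree is at least $c\sqrt{\ln r}$. In particular, every critic satisfying Assumption 1 has $\rho(\hat V)\ge\kappa^*$.

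*Proof.* If no such $c$ exists, there are critics and radii that satisfy both the cost bound and the hypothesis of Lemma 3. Use the scales of that lemma. For fixed $z\ne0$, the point $\delta_{\ell_j}z$ eventually lies in the annulus. By (5) and Lemma 1,
$$\text{every limit trajectory from }z\ne0\text{ has cost at most }\kappa F(z).\tag{11}$$

*Step 1: odd parity is impossible.* Suppose that $\varsigma=-1$. Choose $s_j\in[S/2,S]\setminus X_j$, and pass to a subsequence on which $s_j$ converges and $\mu_j(s_j)$ is constant. If this constant is $1$, Lemma 2(a) contradicts (11). If it is $-1$, Lemma 2(b) gives a cost above $89$ from $(1,0)$, whereas $\kappa F(1,0)<71k<55$. Hence $\varsigma=1$.

*Step 2: even parity gives a conserved quantity.* The functions
$$\Phi_j(s)=\int_0^s\frac{\mu_j(a)}{1-2a\mu_j(a)}\,da$$
are uniformly Lipschitz on compact subsets of $(-1/2,1/2)$. Pass to a subsequence on which they converge locally uniformly to a function $\Phi$.

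Integrate the second equation of (6) along rescaled trajectories in a compact subset of $\mathcal K$. The integrand is bounded, so $X_j$ contributes $o(1)$. By (10), every limit trajectory conserves
$$|z_2|\,e^{-\Phi(z_1/z_2^2)}\tag{12}$$
on each arc in $\mathcal K$. The same function $\Phi$ serves both halves of $\mathcal K$.

*Step 3: an overshoot is forced.* Fix $\theta\in(0,1/2)$. After the reflection $z\mapsto-z$, if necessary, assume that $\Phi(\theta)\ge\Phi(-\theta)$. By (12), a limit trajectory from $(-\theta,1)$ reaches $s=\theta$ with speed at least one.

Let $b'$ be the maximum of $z_1$ during its first excursion into $z_1>0$. The maximum is attained because $z\to0$. The braking distance is $z_2^2/2$, so $b'\ge b=\theta+1/2$. The same fact, used forward or backward in time, gives $z_2^2\le2(b'-z_1)$ throughout the excursion. Before the excursion, $z_2^2\le2(b-|z_1|)$. By (7), the cost up to the maximum is at least
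$$\int_0^\theta\frac{\xi^2d\xi}{\sqrt{2(b-\xi)}}+\frac{8\sqrt2}{15}\,b'^{5/2}.\tag{13}$$

*Step 4: the return costs at least $\frac{23}{30}b'^{5/2}$.* After the maximum, and until the trajectory enters the lower half of $\mathcal K$ or the excursion ends,
$$-z_2\le\sqrt{2\min(z_1,b'-z_1)}.$$
If there is no such entry during the excursion, the claim follows from (7).

Otherwise, let the entry point be $(v^2/2,-v)$, with $v>0$. The cost from the maximum to this point is at least $\frac{23}{30}b'^{5/2}-v^5/20$. By (6), the trajectory then stays in $\mathcal K$ until it reaches a point $(0,-w)$. Its speed on this arc is at most $\sqrt2\,v$, so the arc costs at least $v^5/(24\sqrt2)$. The cost after the arc is at least $F(0,-w)=F(0,w)$.

By (12), a limit trajectory from $(0,w)$ passes through the mirror images, under $z_2\mapsto-z_2$, of all interior points of this arc. These images approach $(v^2/2,v)$. Hence (11) gives
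$$71\,F(0,w)\ge F(v^2/2,v)=\Big(\frac{43}{60}+k\Big)v^5>1.48\,v^5 .$$
Since $\frac1{24\sqrt2}+\frac{1.48}{71}>\frac1{20}$, the claim follows.

Adding (13) shows that the total cost is at least $\Psi(\theta)$. Thus $\Psi(\theta)\le\kappa F(-\theta,1)$ for every $\theta\in(0,1/2)$, which contradicts $\kappa<\kappa^*$.

Finally, a critic with $\rho(\hat V)<\kappa<\kappa^*$ would satisfy the cost bound for every large $r$. This is impossible for a fixed degree. ∎

**Remark 2.** The proof uses limit trajectories only until they reach the origin. The bound therefore also holds if the cost is stopped on entry into a fixed ball, which is the relevant cost for an ultimately bounded closed loop.

**Remark 3.** If $p$ is a nonconstant polynomial plus a smooth bounded function, its part of highest weight under $\delta_\ell$ gives (10) directly. Adding finitely many sigmoidal or Gaussian units to such a polynomial critic therefore leaves the bound $\rho\ge\kappa^*$ intact.

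## V. Control Design

### A. A critic of degree ten

Let
$$p^\circ=x_1\big(1+(4x_1^2-x_2^4)^2\big)+x_2+x_2^9,\tag{14}$$
which comes from the critic
$$\hat V^\circ=R\Big(2x_1x_2+x_2^2+32x_1^5x_2-\tfrac{16}5x_1^3x_2^5+\tfrac29x_1x_2^9+\tfrac15x_2^{10}\Big).$$
The dominant part of $p^\circ$ produces the undamped relay $-\operatorname{sgn}x_1$, but it has a double zero on $\Gamma$. In a thin layer around $\Gamma$, the term $x_2^9$ takes over and brakes.

### B. Critics for a prescribed radius

Fix $\varepsilon>0$, and put $T_i(t)=e^{-\varepsilon i^3}t^i$ and $\omega=e^{10\varepsilon}$. For $N\equiv2\pmod4$, define
$$A=T_2+T_6+\dots+T_N,\qquad B=T_1+T_5+\dots+T_{N-1},$$
$$p_N(x)=\operatorname{sgn}(x_1)\,A\big(\sqrt{|x_1|/\gamma}\big)+B(x_2).\tag{15}$$
The first summand is an odd polynomial in $x_1$. Hence $p_N$ comes from a polynomial critic of degree $N$.

**Lemma 4.** There are $t_0$ and $N_0$, depending only on $\varepsilon$, such that $t_0\le e^{\varepsilon N_0^2}$ and
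$$A(\omega t)\ge2B(t),\qquad B(\omega t)\ge2A(t)$$
whenever $N\ge N_0$ and $t_0\le t\le e^{\varepsilon N^2}$.

*Proof.* Since $\frac34(i\pm1)^3+\frac14(i\mp3)^3-i^3=9i\mp6$, the weighted arithmetic–geometric mean inequality gives
$$T_i(t)\le e^{\varepsilon(6-i)}\Big(\tfrac34T_{i\pm1}(\omega t)+\tfrac14T_{i\mp3}(\omega t)\Big).$$
Use the upper signs for terms of $B$ and the lower signs for terms of $A$. Choose $i_0$ with $e^{\varepsilon(6-i_0)}\le1/8$, and let $N\ge i_0+4$.

In either sum, the terms with $i_0\le i<N$ total at most one eighth of the other sum at $\omega t$. The same holds for the terms with $i<i_0$ once $t\ge t_0$, because the other sum has a term with index in $[i_0,i_0+3]$. For $t\le e^{\varepsilon N^2}$, the last term satisfies $T_N(t)\le T_{N-1}(t)\le\frac18T_{N-1}(\omega t)$. Add these estimates, and increase $N_0$ if necessary. ∎

## VI. Stability and Cost Analysis

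The first lemma covers the stability of both designs. The second converts bounds on limit trajectories into bounds on the actual cost.

**Lemma 5.** Let $p=\pi(x_1,x_2^2)+H(x_2)$, where $\pi$ and $H$ are smooth and satisfy $\xi\pi(\xi,e)\ge a\xi^2$ and $vH(v)\ge av^2$ for some $a>0$. Then the origin of (1), (3) is globally asymptotically stable and locally exponentially stable, and $J_p$ is bounded on bounded sets. Moreover, $x_2(t)^2\le x_2(0)^2+2|x_1(0)|$.

*Proof.* Let $w(\xi,e)$ be the value at zero of the solution of $de/d\xi=-2\tanh\pi(\xi,e)$ through $(\xi,e)$. Then $w$ is smooth, $w_e>0$, and $w_\xi=2w_e\tanh\pi$. The candidate Lyapunov function $W(x)=w(x_1,x_2^2)$ satisfies
$$x_2^2+\tfrac2a\ln\cosh(ax_1)\le W\le x_2^2+2|x_1|,$$
$$\dot W=2w_e\,x_2\big(\tanh\pi-\tanh(\pi+H)\big)\le0 .$$
The derivative vanishes only when $x_2=0$. This proves the bound on $x_2$, and LaSalle's principle gives global asymptotic stability.

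The linearized feedback has two positive gains, so the linearization is Hurwitz. Together with $U(u)=O(u^2)$, this gives the bound on $J_p$. ∎

**Lemma 6.** Let $\mathcal P$ be a set of pairs $(p,x)$ that is invariant under the forward closed-loop flows. Suppose that $J_p(x)$ is bounded over pairs with $x$ in any bounded set. Suppose also that every limit trajectory arising from $\mathcal P$ with $F(z(0))=1$ reaches or tends to the origin at cost at most $\kappa$. Then, for each $\kappa'>\kappa$, there is $r_0$ such that $J_p(x)\le\kappa'V^*(x)$ for all $(p,x)\in\mathcal P$ with $\|x\|\ge r_0$.

*Proof.* Fix $\eta\in(0,1)$. Every pair with $F(x)$ sufficiently large reaches a state with $F\le\eta F(x)$ at cost at most $(\kappa+\eta)F(x)$. Otherwise, rescaling a sequence of counterexamples by $\ell_j=F(x^j)^{1/5}$ would contradict the hypothesis.

Iterating until the state enters a fixed bounded set gives
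$$J_p(x)\le\frac{\kappa+\eta}{1-\eta}F(x)+C_\eta .$$
Take $\eta$ small and apply Lemma 1. ∎

**Theorem 2.** The policy of $\hat V^\circ$ is globally asymptotically stabilizing, and $\rho(\hat V^\circ)=\kappa^*$.

*Proof.* Lemma 5 gives stability. In view of Theorem 1, it remains to check the hypothesis of Lemma 6 with $\kappa=\kappa^*$.

One has $\ell^{-10}p^\circ(\delta_\ell z)\to z_1(4z_1^2-z_2^4)^2$. Where $z_1z_2>0$, all summands of (14) have the sign of $z_1$. Hence the rescaled policy tends to $-\operatorname{sgn}z_1$, locally uniformly off $\Gamma\cup\{z_1=0\}$. Away from the origin, the axis $z_1=0$ is crossed transversally. Limit trajectories therefore follow the relay $-\operatorname{sgn}z_1$ off $\Gamma$.

To analyze $\Gamma$, let $\beta=x_1+x_2^2/2+x_2$. On $\beta=0$,
$$4x_1^2-x_2^4=4x_2^3+4x_2^2,\qquad p^\circ=x_2^9+O(x_2^8)\quad(x_2\to\infty).$$
Thus, for all sufficiently large $x_2$ on this curve,
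$$\dot\beta=-1+(x_2+1)(1-\tanh p^\circ)<0 .\tag{16}$$
It follows that a limit trajectory with $z_2>0$ and $z_1+z_2^2/2<0$ keeps $z_1+z_2^2/2\le0$ while $z_2>0$. This quantity is also nondecreasing while $z_2>0$, for any admissible input. Therefore a trajectory that arrives at $\Gamma$ from outside $\mathcal K$ follows $\Gamma$ to the origin. The lower branch behaves in the same way, since $p^\circ$ is odd.

Up to the reflection $z\mapsto-z$, there are three kinds of initial point.

1. If $z=(-\theta v^2,v)$ with $v>0$ and $0\le\theta<1/2$, the trajectory is the maneuver of Section III. Its cost is $\Psi(\theta)v^5\le\kappa^*F(z)$.
2. If $z=(-v^2/2,v)$ with $v>0$, the trajectory follows $\Gamma$ down to some speed $w\in[0,v]$. If $w>0$, it then performs the maneuver with $\theta=1/2$. Its cost is $(v^5-w^5)/20+\Psi(1/2)w^5\le\Psi(1/2)v^5\le\kappa^*F(z)$.
3. If $z_1>0$ and either $z_2\ge0$ or $z_1>z_2^2/2$, put $h=z_1+z_2^2/2$. The cost is $G_{23/30}(z)$, which includes a final arc of cost $h^{5/2}/20$. It exceeds $F(z)=G_k(z)$ by less than $0.003\,h^{5/2}$, so the ratio is below $1.07$.

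In every case the ratio is at most $\kappa^*$. ∎

**Theorem 3.** The least degree of a polynomial critic with $\rho(\hat V)<\infty$ is six.

*Proof.* For degree six, take
$$p=x_1\big(1+(2x_1+x_2^2)^2\big)+x_2+x_2^5 .$$
Lemma 5 applies. As above, limit trajectories follow $-\operatorname{sgn}z_1$ off the upper branch of $\Gamma$. On $\beta=0$ one has $p=x_2^5+O(x_2^4)$, so (16) holds. Every limit trajectory that has not reached the origin is therefore captured by this branch within one revolution. Lemma 6 gives $\rho<\infty$.

Conversely, suppose that $\deg p\le4$ and $\rho<\infty$. Then $p$ is nonconstant, and every limit trajectory from $z\neq0$ has cost at most $\rho F(z)$. Let $x_2^\nu P(x_1/x_2^2)$ be the part of $p$ of highest weight.

If $\nu$ is odd, Lemma 2 at an arbitrarily large $s$ with $P(s)\ne0$ gives a contradiction. If $\nu$ is even, Lemma 2(a) and its reflection force $P\ge0$ for $s>1/2$ and $P\le0$ for $s<-1/2$. Thus $P$ has odd degree. Its monomials $s^i$ satisfy $\nu-4\le i\le\nu/2$, which leaves
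$$P=a(s-s_0)\quad\text{or}\quad P=as^2(s-s_0),\qquad a>0,\quad |s_0|\le\tfrac12 .$$
Off the axes and the switching curve, the limit policy is $-\operatorname{sgn}(z_1-s_0z_2^2)$.

If $s_0=\pm1/2$, the limit trajectory from $(0,\pm1)$ accelerates forever. If $|s_0|<1/2$, limit trajectories from nonzero points conserve the positive definite function
$$\max\Big\{\frac{z_2^2+2z_1}{1+2s_0},\ \frac{z_2^2-2z_1}{1-2s_0}\Big\}.$$
Indeed, the switching curve and the axis $z_1=0$ are crossed transversally, and on $z_2=0$ the derivative vanishes for every input. In both cases the cost is infinite, a contradiction. ∎

**Theorem 4.** For every $\kappa>1$ there are constants $r_0\ge2$ and $C$ such that, for each $r\ge r_0$, some polynomial critic of degree at most $C\sqrt{\ln r}$ is globally asymptotically stabilizing and satisfies
$$J_p(x)\le\kappa V^*(x)\quad\text{whenever } r_0\le\|x\|\le r .$$
For $1<\kappa<\kappa^*$, the least degree with this property is $\Theta(\sqrt{\ln r})$ as $r\to\infty$.

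*Proof.* Choose $\eta\in(0,1)$ with $1/(1-\eta)<\kappa$. For a point $z$, write $t_1=\sqrt{|z_1|/\gamma}$ and $t_2=|z_2|$. The function $\partial_2F$ is continuous, has weight four, and vanishes on Fuller's switching curve. Hence $\varepsilon$ can be chosen so that $2|\partial_2F|\le\eta z_1^2$ on
$$\mathcal W=\{z_1z_2<0,\ \omega^{-1}\le t_1/t_2\le\omega\}.$$

Let $\mathcal P$ consist of the pairs $(p_N,x)$, with $N\ge N_0$, whose trajectories satisfy $|x_2(t)|\le e^{\varepsilon N^2}$ for all $t\ge0$.

The functions $p_N$ converge in $C^1$ on compact sets to an entire function $p_\infty$. Lemma 5 applies to each $p_N$ and to $p_\infty$. They share a linearization, and hence a quadratic Lyapunov function on a common neighborhood of the origin. By continuous dependence, trajectories from a bounded set reach that neighborhood in a time bounded independently of $N$. Their costs are therefore bounded on bounded sets, uniformly in $N$.

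At a state belonging to a pair in $\mathcal P$, the smaller of $t_1,t_2$ is at most $e^{\varepsilon N^2}$. Suppose that the larger is at least $\omega t_0$ and at least $\omega$ times the smaller. By Lemma 4 and the monotonicity of $A$ and $B$, its summand in (15) is at least twice the other in absolute value. When $x_1x_2>0$, the two summands have the same sign. Thus the rescaled policies tend to $u_F$, locally uniformly off $\mathcal W\cup\{0\}$.

By (4), every limit trajectory satisfies, almost everywhere,
$$\dot F=-z_1^2+(u-u_F)\,\partial_2F\le-(1-\eta)z_1^2 .$$
Its cost is at most $F(z(0))/(1-\eta)$. Lemma 6 now gives an $r_0$ that is independent of $N$.

By the last assertion of Lemma 5, $\mathcal P$ contains $(p_N,x)$ for all $\|x\|\le r$ once $e^{\varepsilon N^2}\ge r+1$. This holds for some $N=O(\sqrt{\ln r})$. Theorem 1 gives the matching lower bound when $r\ge r_0^4$. ∎

## VII. Numerical Results

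The table evaluates the closed-form expressions in (9).

| $\theta$ | $\Psi(\theta)$ | $F(-\theta,1)$ | Ratio |
|---|---|---|---|
| 0 | 0.268862 | 0.268394 | 1.002 |
| 0.3 | 0.879045 | 0.037001 | 23.76 |
| 0.4 | 1.188310 | 0.029083 | 40.86 |
| 0.404 | 1.201918 | 0.029398 | 40.885 |
| 0.41 | 1.222513 | 0.029957 | 40.81 |
| 0.5 | 1.558494 | 0.047351 | 32.91 |

Numerically, the maximum is $\kappa^*\approx40.885$, near $\theta=0.404$. The proofs use only the definition (9) and the bounds $40.85<\kappa^*<71$.

The worst initial states approach the origin with not quite enough room to stop. From $(-0.404,1)$, the optimal controller brakes and overshoots by $0.096$. The extremal maneuver overshoots by $0.904$.

## VIII. Conclusion

For the saturated double integrator, the local guarantee of [1] cannot be extended to global near-optimality by enlarging a polynomial basis or by improving the rule that selects its final weights. Global stability is achievable, but the best asymptotic cost ratio is exactly $\kappa^*$, and degrees above ten do not improve it. A factor strictly between $1$ and $\kappa^*$ can be maintained by a critic of large degree $d$ out to radius $e^{\Theta(d^2)}$, and no farther.

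The proofs are planar and make no claim about longer integrator chains or about weights that keep changing with time. The constructions are analyzed with exact state estimates. The best ratios for degrees six through nine remain undetermined.
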